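# On Perfect Clustering of Finitely Many Gaussian Curves with Unknown Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a fixed, finite set of Gaussian curves on $[0,1]$ can be clustered with probability one if neither the distributions nor their number are known. For continuous processes with stationary increments we obtain two positive answers, neither requiring any regularity of the spectrum. If the curves are centered and their covariances are proportional and of infinite rank, one curve per cluster suffices: a single statistic of two curves equals the ratio of their scales almost surely. If the means are arbitrary and the covariances are unrelated, but nonsingular on every grid, then $m$ curves per cluster suffice ($m$ being given) once an index of separation between the covariances exceeds $C\log m/m$. This is optimal up to the logarithm. At separation $1/(4m+1)$, no procedure beats guessing in the worst case, although the distributions are mutually singular. Without stationarity, no finite number of curves suffices, even for proportional covariances.

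## 1 Introduction

Let $Z_1,\dots,Z_N$ be independent Gaussian processes (GPs) with continuous paths on $[0,1]$. Each has one of the distributions $\mathbb P_1,\dots,\mathbb P_J$, and we want the partition of $\{1,\dots,N\}$ into populations. A *procedure* is a Borel map from $C[0,1]^N$ to partitions. We call it *perfect* if it returns the true partition with probability one.

By the theorem of Hájek (1958) and Feldman (1958), two Gaussian distributions are either equivalent or mutually singular. For instance, covariances $\Sigma$ and $a\Sigma$ of infinite rank give singular distributions whenever $a\ne1$ (Rao and Varadarajan, 1963). If the $\mathbb P_h$ are singular and known, a perfect procedure therefore exists for every $N$.

Cuesta-Albertos and Dutta (2016) reduced the knowledge required. They showed that scaled Mahalanobis distances between projections of the curves converge to constants, which identify suitably separated populations. With $N$ fixed, their method needs the covariance operator of the mixture. When this operator is estimated, they need $N\to\infty$, and the probability of error only tends to zero. This leaves a basic question: *can finitely many curves be clustered with no error at all when the covariances are unknown?*

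We give four results.

1. For centered processes with stationary increments and proportional covariances of infinite rank, the answer is yes for every $N\ge2$ (Theorem 2.1).
2. For processes with stationary increments, arbitrary means and arbitrary covariances that are nonsingular on every grid, the answer is yes with $m$ curves per population, if the covariances have separation above $C\log m/m$ (Theorem 3.3). Separation is measured per dimension.
3. Separation $1/(4m+1)$ is not enough, even for two centered stationary populations (Theorem 4.1). So singularity alone does not suffice, and the scaling by the dimension used by Cuesta-Albertos and Dutta cannot be avoided here.
4. For general GPs the answer is no, even for proportional covariances. An unknown perturbation of rank $N$ of a known stationary covariance is already fatal (Proposition 4.2).

Earlier work on near-perfect classification and clustering of curves lets the sample size grow (Delaigle and Hall, 2012; Delaigle, Hall and Pham, 2019) or uses known models (Torrecilla et al., 2020). The sharp results for anisotropic Gaussian mixtures of Chen and Zhang (2021) and Huang and Gu (2025) need growing samples and well-conditioned covariances. Khaleghi et al. (2016) and Peng, Rao and Zhao (2018) cluster finitely many ergodic series, but over a growing time span. On a bounded interval, quadratic variations recover a scale from a single path (Baxter, 1956; Istas and Lang, 1997; Anderes, 2010), provided that the variogram has a prescribed local behaviour. Our processes may be rough, analytic, or sums of irregularly placed harmonics. Their covariance matrices on a grid can be arbitrarily ill conditioned, so bounds for Toeplitz matrices in spectral norm (Eldar et al., 2020) are of no help.

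Sections 2 and 3 contain the positive results and Section 4 the negative ones. The proofs are in the Appendix, where borrowed ideas are credited as they appear. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and TV for total variation distance. Unless stated otherwise, $C,C_0,C_1,\dots$ are absolute constants, and $C$ may change from line to line.

## 2 Transformation with Proportional Covariances

Our structural assumption is stationarity of the increments.

*A.1.* There is a symmetric measure $F$ on $\mathbb R$, called the spectral measure, with $\int(1+\omega^2)^{-1}dF<\infty$ and
$$\operatorname{Var}\big(Z(t)-Z(t')\big)=\int\frac{|e^{i\omega t}-e^{i\omega t'}|^2}{\omega^2}\,F(d\omega),\qquad t,t'\in[0,1].$$

Every continuous stationary GP satisfies A.1. So do fractional Brownian motion and the Brownian bridge.

**Theorem 2.1.** *There is a Borel map $R:C[0,1]^2\to(0,\infty)$ with the following property. Let $Z_1,Z_2$ be independent centered GPs satisfying A.1, with spectral measures $F_1,F_2$, and let $a>0$. Assume one of the following:*

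*(a) $F_1$ has infinite support and $F_2=aF_1$;*

*(b) $F_1$ has unbounded support and, outside a bounded set, $F_2=wF_1$ with $w(\omega)\to a$ as $|\omega|\to\infty$.*

*Then $R(Z_1,Z_2)=a$ almost surely.*

**Remark 2.1.1.** The map $R$ does not depend on $F_1$ or $F_2$. It averages the log-ratios of the two curves along a sequence of nearly independent linear functionals. No fixed sequence is assumed to work. The sequence is chosen from the data, in a way that almost surely agrees with a non-random choice from some point on.

**Remark 2.1.2.** Infinite support is necessary in (a). Otherwise the process has finite rank, and changing its scale gives an equivalent distribution.

### 2.1 Application: Unsupervised Classification

Put $i$ and $j$ in the same cluster when $R(Z_i,Z_j)=1$. Theorem 2.1 immediately gives the following.

**Corollary 2.2.** *Let $Z_1,\dots,Z_N$ be independent and centered, with covariances $a_1\Sigma,\dots,a_N\Sigma$, where all $a_i>0$ and $\Sigma$ has infinite rank and satisfies A.1. The rule above is perfect. It uses no knowledge of $\Sigma$, of the $a_i$ or of $J$, and clusters may consist of a single curve.*

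#### 2.1.1 Example with GPs

Example II of Cuesta-Albertos and Dutta compares a Brownian bridge $B$ with $\xi t+cB(t)$, where $\xi\sim N(0,4)$ is independent of $B$. Here $F_1=\sum_{j\neq0}\delta_{2\pi j}$ and $F_2=c^2F_1+4\delta_0$. By (b), $R=c^2$ almost surely.

## 3 Transformation with Unrelated Covariances

From now on the mean functions are arbitrary. For each $d$, reduce $Z_i$ to its increments
$$X_i=\big(Z_i(j/d)-Z_i((j-1)/d)\big)_{1\le j\le d}.$$
Under A.1, their covariance matrix $T_d(\mathbb P)$ is Toeplitz. We add one assumption.

*A.2.* $T_d(\mathbb P)$ is nonsingular for every $d$.

Let $\mathcal T_d$ be the set of positive definite $d\times d$ Toeplitz matrices. For positive definite $A,B$, let $\lambda_1(A,B)\ge\dots\ge\lambda_d(A,B)$ be the eigenvalues of $B^{-1}A$, and put
$$\rho^2(A,B)=\big\|(A+B)^{-1/2}(B-A)(A+B)^{-1/2}\big\|_F^2=\sum_{j=1}^d\Big(\frac{\lambda_j(A,B)-1}{\lambda_j(A,B)+1}\Big)^2 .$$
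The *separation* of two populations is
$$s(\mathbb P_h,\mathbb P_l)=\limsup_{d\to\infty}\frac1d\,\rho^2\big(T_d(\mathbb P_h),T_d(\mathbb P_l)\big)\in[0,1].$$

Proportional covariances have $s=(a-1)^2/(a+1)^2$. Equivalent distributions keep $\rho$ bounded, so $s>0$ implies singularity. Also $s>0$ whenever the constants $L_S^h,L_S^l$ of Cuesta-Albertos and Dutta, computed from these increments, differ. Indeed, for mixture weights $\pi_h,\pi_l$, the Cauchy–Schwarz inequality gives $|L_S^h-L_S^l|\le2\sqrt s/\min(\pi_h,\pi_l)$.

### 3.1 Estimation from a Fixed Number of Curves

Given $y_1,\dots,y_n\in\mathbb R^d$ and $A,B\in\mathcal T_d$, set $M=(A+B)^{-1}(B-A)(A+B)^{-1}$ and
$$\Phi(A,B)=\sum_{i=1}^n y_i^TMy_i-n\operatorname{tr}(MA),\qquad \Lambda(A)=\sup_{B\in\mathcal T_d}\Big[\Phi(A,B)-\frac n4\rho^2(A,B)\Big].$$
Let $\hat T$ be the first rational matrix of $\mathcal T_d$, in a fixed enumeration, with $\Lambda(\hat T)\le\inf\Lambda+1$.

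**Proposition 3.1.** *If $y_1,\dots,y_n$ are i.i.d. $N(0,T)$ with $T\in\mathcal T_d$, then $\rho^2(\hat T,T)\le C_1d/n$ with probability at least $1-e^{-d}$. We take $C_1\ge1$.*

This is not yet enough to classify a new curve. The ratio of $T$ to $\hat T$ may be arbitrarily large in about $d/n$ unknown directions, and these can dominate a Mahalanobis distance. It turns out that such directions can always be taken inside
$$\mathcal W_k=\Big\{w\in\mathbb R^d:\ w_{j+k}=\sum_{l<k}\beta_lw_{j+l}\ \ (1\le j\le d-k)\text{ for some }\beta_0,\dots,\beta_{k-1}\in\mathbb R\Big\},$$
with $k$ of order $d/n$. We therefore measure distances modulo $\mathcal W_k$. For $A,B\in\mathcal T_d$, let $\Delta_+$ be the positive part of $(A+B)^{-1/2}(B-A)(A+B)^{-1/2}$, and define
$$r=\|\Delta_+\|_F,\qquad L=\Delta_+^{1/2}(A+B)^{-1/2},\qquad Q(y)=\inf_{w\in\mathcal W_k}|L(y-w)|^2. \tag{1}$$
Note that $\operatorname{tr}(LBL^T)-\operatorname{tr}(LAL^T)=r^2$. One of the orders $(A,B)$ and $(B,A)$ has $r^2\ge\rho^2(A,B)/2$.

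### 3.2 Consistency of Clustering

Fix $3\le m\le d$, and put $n=m-2$, $k=\lceil9C_1d/n\rceil$ and $t=\lceil k\log(em)\rceil$. For each set $S$ of $m-1$ curves, let $\bar X_S$ be the mean of their increment vectors. Let $\hat T_S$ be the estimator above, applied to $n$ orthonormal contrasts of these vectors.

For the $i$-th curve, the *candidates* are the sets $S$ not containing $i$. They play the following tournament.

- Candidates $S,S'$ *meet* if $\rho^2(\hat T_S,\hat T_{S'})>8(C_0+6)t$, where $C_0$ is the constant in Lemma D.2.
- Name them so that $(A,B)=(\hat T_S,\hat T_{S'})$ has $r^2\ge\rho^2(A,B)/2$, breaking ties by a fixed rule.
- $S$ wins if $Q(X_i-\bar X_S)\le\operatorname{tr}(LAL^T)+r^2/2$. Otherwise $S'$ wins.

The transformed observation $\tilde T_i^d$ is the matrix $\hat T_S$ of the first undefeated candidate. If there is none, or if $k>d$, it is the identity.

**Theorem 3.2.** *Assume A.1 and A.2, and that every population contributes at least $m$ curves. Put $\delta_m^2=C_2\log m/m$, for a suitable absolute $C_2$. With probability at least $1-6N^me^{-d/m}$,*
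$$\rho^2\big(\tilde T_i^d,\operatorname{Cov}(X_i)\big)\le\delta_m^2\,d\qquad\text{for all } i.$$

Link $i$ and $j$ when $\limsup_d\rho^2(\tilde T_i^d,\tilde T_j^d)/d\le8\delta_m^2$, and let $\Psi_m$ return the connected components.

**Theorem 3.3.** *Assume A.1 and A.2, and that every population contributes at least $m\ge3$ curves. If*
$$s(\mathbb P_h,\mathbb P_l)>100\,C_2\,\frac{\log m}{m}\qquad\text{for all }h\ne l,$$
*then $\Psi_m$ is perfect. In particular, it returns $J$ with probability one.*

**Corollary 3.4.** *Let $Z_1,Z_2,\dots$ be i.i.d. from a finite mixture of GPs satisfying A.1 and A.2, with positive weights and positive pairwise separations. Almost surely, for all large $N$, $\Psi_{\lfloor\sqrt N\rfloor}$ clusters $Z_1,\dots,Z_N$ without a single error.*

**Remark 3.4.1.** The procedure shows what the data determine. It is not computationally efficient, and its constants are large. The means are treated as nuisance parameters, so populations that differ only in location are not covered.

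## 4 Limits of Perfect Clustering

**Theorem 4.1.** *Fix $N\ge2$ and $\delta>0$. There is a random pair $(\mathbb P_1,\mathbb P_2)$ of centered stationary Gaussian distributions on $C[0,1]$ which always satisfies A.2 and*
$$s(\mathbb P_1,\mathbb P_2)\ge\frac1{2N+1},$$
*and for which the laws $\mathbb Q_z=\mathbb E[\mathbb P_{z_1}\otimes\dots\otimes\mathbb P_{z_N}]$, $z\in\{1,2\}^N$, are all within TV distance $\delta$ of each other.*

**Remark 4.1.1.** Take two clusters of $m$ curves each. There are $\binom{2m}m/2$ possible partitions. By Theorem 4.1, any procedure succeeds with probability at most $2/\binom{2m}m+\delta$ for some partition and some pair with $s\ge1/(4m+1)$. The critical separation therefore lies between $1/(4m+1)$ and $C\log m/m$. We do not know whether the logarithm is needed.

Finally, A.1 cannot simply be dropped.

**Proposition 4.2.** *Let $\Sigma_0$ be the covariance of a stationary GP with $C^1$ paths. For $w\in C[0,1]^N$, put $\Sigma_w=\Sigma_0+\sum_{j=1}^Nw_j\otimes w_j$. Consider independent centered curves with covariances $a_1\Sigma_w,\dots,a_N\Sigma_w$. If two vectors $a\in(0,\infty)^N$ define different partitions, no procedure is perfect for both of them and for all $w$.*

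## Appendix: Proofs and Mathematical Details

### A Proof of Theorem 2.1

Fix a real $\varphi\in C_c^\infty(0,1)$ whose Fourier transform has no real zero. For instance, add two dilates of the autocorrelation of a bump function, chosen so that their transforms have no common zero, and translate the sum. Put
$$U_j(z)=(-1)^j\int_0^1\varphi^{(2j+1)}(t)z(t)\,dt,\qquad j\geq 0 .$$
Let $G$ be the image of $|\hat\varphi|^2F_1$ under $\omega\mapsto\omega^2$. It has infinite support and finite moments $\kappa_j$. By A.1, the variables $U_j=U_j(Z_1)$ satisfy $\operatorname{Cov}(U_j,U_l)=\kappa_{j+l}$. Write $\sigma_j=\kappa_{2j}^{1/2}$.

By the Borel–Cantelli lemma, almost surely,
$$\big|\log|U_{2^k}|-\log\sigma_{2^k}\big|\le k\quad\text{for all large }k. \tag{2}$$
Hence $|U_{2^k}|^{2^{-k}}\to\sup\operatorname{supp}G$. The data thus reveal whether the support is bounded, and we define $R$ separately in the two cases. We put $R=1$ whenever a construction below is undefined.

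#### A.1 The support is bounded

Here (a) holds. Let $b$ be the least integer above $\sup\operatorname{supp}G$. For a polynomial $p(u)=\sum p_ju^j$, put $W_i(p)=\sum p_jU_j(Z_i)$. For continuous $f$, fix polynomials within $2^{-n}$ of $f$ on $[0,b]$, and let $W_i(f)$ be the almost sure limit of their images. Then $W_1(f)$ and $W_2(f)$ are centered Gaussian, with variances $\int f^2dG$ and $a\int f^2dG$. Functions with disjoint supports give independent variables.

For an open rational interval $I$, let $f_I$ be the tent function on $I$. Almost surely, for all such $I$, $W_1(f_I)\neq0$ if and only if $G(I)>0$. The list of intervals charged by $G$ is therefore observed.

From this list choose disjoint intervals $I_1,I_2,\dots$. At each step take the first one that leaves infinitely many support points outside the closures of those chosen. This is possible because the remaining support points have an accumulation point. The rule is a Borel function of the list, so its outcome is almost surely non-random.

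The variables $\log|W_2(f_{I_p})/W_1(f_{I_p})|$ are then i.i.d. with mean $\frac12\log a$. Define $\log R$ as twice the limit of their averages.

#### A.2 The support is unbounded

Here (b) holds, since it includes (a). The ratios $r_j=\kappa_{j+1}/\kappa_j$ increase to infinity. For $j<l$,
$$\operatorname{Corr}^2(U_j,U_l)=\frac{r_{2j}\cdots r_{j+l-1}}{r_{j+l}\cdots r_{2l-1}}\le\frac{r_{2j}}{r_{2l-1}}. \tag{3}$$
Put $b_k=2^{-k}\log(\sigma_{2^{k+1}}/\sigma_{2^k})$. This is the average of $\log r_j$ over $2^{k+1}\le j<2^{k+2}$, so $b_k$ increases to infinity. By (3),
$$\operatorname{Corr}^2(U_{2^k},U_{2^{k'}})\le\exp(b_k-b_{k'-1}),\qquad k<k'.$$

For $\theta\in[0,1]$, enumerate the infinite set
$$\mathcal K_\theta=\{k:\lfloor b_k+\theta\rfloor>\lfloor b_{k-1}+\theta\rfloor\}$$
as $k_1<k_2<\cdots$. If $p<q$, then $b_{k_q-1}-b_{k_p}\ge q-p-2$. So the correlations of the variables $U_{2^{k_p}}$ decay geometrically.

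Let $\kappa'_j$ be the moments for $Z_2$. A bounded set of frequencies contributes $o(\kappa_j)$ to both $\kappa_j$ and $\kappa_j'$, so $\kappa_j'/\kappa_j\to a$. Thus (3) gives the same decay for $Z_2$, up to a constant.

For standard normal $\xi,\xi'$, the Hermite expansion gives $|\operatorname{Cov}(\log|\xi|,\log|\xi'|)|\le C|\operatorname{Corr}(\xi,\xi')|$. The strong law holds for centered variables with geometrically decaying covariances (Lyons, 1988). Therefore, almost surely,
$$\frac1p\sum_{q\le p}\log\Big|\frac{U_{2^{k_q}}(Z_2)}{U_{2^{k_q}}(Z_1)}\Big|\to\frac12\log a. \tag{4}$$

Now define $\hat{\mathcal K}_\theta$ like $\mathcal K_\theta$, using the observable $\hat b_k=2^{-k}\log|U_{2^{k+1}}/U_{2^k}|$ in place of $b_k$. By (2), $|\hat b_k-b_k|\le(2k+1)2^{-k}$ for large $k$. These bounds are summable. So, for almost every $\theta$, the distance from $b_k+\theta$ to $\mathbb Z$ eventually exceeds them.

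For such $\theta$, the sets $\hat{\mathcal K}_\theta$ and $\mathcal K_\theta$ differ in finitely many elements, and (4) also holds along $\hat{\mathcal K}_\theta$. Define $\log R$ as twice the integral over $\theta$ of the upper limit of these averages. Fubini's theorem gives $R=a$ almost surely. $\bullet$

### B Auxiliary Results

We use the inequalities of Laurent and Massart (2000, Lemma 1). For $H\succeq0$ and $g$ standard Gaussian, each of the two bounds
$$-2\|H\|_F\sqrt t\ \le\ g^THg-\operatorname{tr}H\ \le\ 2\|H\|_F\sqrt t+2\|H\|t \tag{5}$$
holds with probability at least $1-e^{-t}$.

**Lemma B.1.** $\rho(A,E)\le\sqrt2\,\big(\rho(A,B)+\rho(B,E)\big)$.

*Proof.* The function $f(\lambda)=\tanh(\frac12\log^+\lambda)$ is nondecreasing, and $f(\lambda\lambda')\le f(\lambda)+f(\lambda')$. Also $\rho^2(A,B)=\sum_j [f(\lambda_j(A,B))^2+f(\lambda_j(B,A))^2]$. The min–max principle gives
$$\lambda_{2j}(A,E)\le\lambda_{2j-1}(A,E)\le\lambda_j(A,B)\lambda_j(B,E),$$
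and likewise with $A$ and $E$ exchanged. Apply $f$ and Minkowski's inequality. $\bullet$

Put $K=2^9$. Call a subset of a finite-dimensional real vector space *$t$-small* if the restrictions to it of the homogeneous polynomials of degree $t$ form a space of dimension at most $K^t$. This property is kept under taking subsets, taking linear images, and rescaling individual elements. The next lemma adapts the moment method of Barvinok (2002).

**Lemma B.2.** *Let $\mathcal W$ be $t$-small in a Euclidean space, let $g$ be standard Gaussian, and put $S=\sup_{w\in\mathcal W\setminus\{0\}}|\langle g,w\rangle|/|w|$. Then $\mathbb ES^{2t}\le(2Kt)^t$. Hence $\mathbb P[S^2>2eKt]\le e^{-t}$.*

*Proof.* The tensors $w^{\otimes t}$ span a space of dimension at most $K^t$. Let $(e_l)$ be an orthonormal basis of it. Let $\gamma=(g+ig')/\sqrt2$, with $g'$ an independent copy of $g$. For a unit vector $u$ proportional to an element of $\mathcal W$,
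$$\langle g,u\rangle^{2t}\le2^t|\langle\gamma^{\otimes t},u^{\otimes t}\rangle|^2\le2^t\sum_l|\langle\gamma^{\otimes t},e_l\rangle|^2 .$$
By Wick's formula, each term of the sum has mean $t!\le t^t$. $\bullet$

The set $\mathcal W_k$ also appears in adaptive denoising; see Ostrovskii (2024). We need a bound for it that holds in every Euclidean structure.

**Lemma B.3.** *If $1\le k\le d$ and $t\ge k\log(ed/k)$, then $\mathbb Rv+\mathcal W_k$ is $t$-small for every $v\in\mathbb R^d$.*

*Proof.* Recurrences with simple characteristic roots give a dense subset of $\mathcal W_k$. So a polynomial is determined on $\mathbb Rv+\mathcal W_k$ by its composition with the map
$$(x,c,\lambda)\mapsto xv+\sum_{l\le k}c_l(1,\lambda_l,\dots,\lambda_l^{d-1})$$
of complex variables.

For a homogeneous polynomial of degree $t$, this composition is a combination of monomials $x^{t-|\alpha|}c^\alpha\lambda^\beta$ with $|\alpha|\le t$ and $|\beta|\le dt$. It is invariant under permutations of the pairs $(c_l,\lambda_l)$. It therefore suffices to count the monomials with $\beta$ nonincreasing.

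There are $\binom{t+k}k\le4^t$ choices of $\alpha$. Adding $(k-1,\dots,0)$ to $\beta$ makes its entries distinct, so the number of choices of $\beta$ is at most
$$\frac{(dt+k^2)^k}{k!^2}\le\Big(2e\cdot\frac{ed}k\cdot\frac tk\Big)^k\le(2e^3)^t .$$
Finally, $8e^3<K$. $\bullet$

The self-bounding step in the next proof follows Krahmer, Mendelson and Rauhut (2014).

**Lemma B.4.** *Let $\mathcal H$ be a set of symmetric $d\times d$ matrices of operator norm at most one, such that $\mathcal H$ and $\{H^2:H\in\mathcal H\}$ are $d$-small. Let $G$ be a standard Gaussian $d\times n$ matrix, and put $\chi(H)=\operatorname{tr}(G^THG)-n\operatorname{tr}H$. With probability at least $1-e^{-d}$,*
$$|\chi(H)|\le C\big(\sqrt{nd}\,\|H\|_F+d\big)\qquad\text{for all }H\in\mathcal H.$$

*Proof.* Write $\|\cdot\|_{2d}$ for the $L^{2d}$ norm of a random variable, and let $G'$ be an independent copy of $G$. For symmetric $B$,
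$$\operatorname{tr}(G^TBG)-\operatorname{tr}(G'^TBG')=\langle B(G+G'),G-G'\rangle.$$
As a process in $B$, this has the law of $2\langle BG,G'\rangle$. Apply Jensen's inequality, and then Lemma B.2 conditionally on $G$. For any bounded $d$-small family of symmetric matrices, we get
$$\big\|\sup_B|\chi(B)|\big\|_{2d}\le2\sqrt{2Kd}\,\big\|\sup_B\|BG\|_F\big\|_{2d}. \tag{6}$$

Put $w_H=\sqrt n\|H\|_F+\sqrt d$ and $U=\sup_H\|HG\|_F/w_H\le\|G\|_F/\sqrt d$. Then
$$U^2\le1+\sup_H|\chi(H^2/w_H^2)|,\qquad \|H^2G\|_F/w_H^2\le U/\sqrt d.$$
So (6) yields $\|U\|_{2d}^2\le1+2\sqrt{2K}\|U\|_{2d}$, and thus $\|U\|_{2d}\le C$. Apply (6) again, to the matrices $H/w_H$, and use Markov's inequality. $\bullet$

### C Proof of Proposition 3.1

The construction is an estimator built from tests, in the spirit of Baraud, Birgé and Sart (2017).

Both $\Phi(A,B)$ and $\rho^2(A,B)$ are polynomials in $A$ and $(A+B)^{-1}$. The maps $A\mapsto(A+B)^{-1}$ are bounded and continuous near each $A$, uniformly in $B$. So $\Lambda$ is finite and continuous, and it is nonnegative because $B=A$ is allowed. Hence $\hat T$ is well defined and measurable.

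Write $(y_1,\dots,y_n)=T^{1/2}G$ and $D=T^{1/2}(T+B)^{-1}T^{1/2}$. Then $\Phi(T,B)=\chi(H_B)$, where $H_B=D(I-2D)$. Since $0\preceq D\preceq I$, we have $\|H_B\|\le1$ and $\|H_B\|_F\le\|I-2D\|_F=\rho(T,B)$.

We use the formula of Gohberg and Semencul (1972). Let $E\in\mathcal T_d$, $u=E^{-1}e_1$ and $\tilde u=(0,u_d,\dots,u_2)$. Then
$$E^{-1}=u_1^{-1}\big[\mathsf L(u)\mathsf L(u)^T-\mathsf L(\tilde u)\mathsf L(\tilde u)^T\big],$$
where $\mathsf L(u)$ is the lower triangular Toeplitz matrix with first column $u$.

Apply this to $E=T+B$. It shows that $D$ is a quadratic function of $u/\sqrt{u_1}\in\mathbb R^d$. So $H_B$ and $H_B^2$ range over images of polynomial maps on $\mathbb R^d$ of degree at most $8$. Such images are $d$-small, because $\binom{9d}d\le K^d$.

By Lemma B.4, with probability at least $1-e^{-d}$,
$$\Lambda(T)\le\sup_{x\ge0}\big[C(\sqrt{nd}\,x+d)-nx^2/4\big]\le Cd.$$
Finally, $\Phi(A,B)+\Phi(B,A)=n\rho^2(A,B)$ identically. Hence
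$$\tfrac n2\rho^2(T,\hat T)\le\Lambda(T)+\Lambda(\hat T)\le2\Lambda(T)+1.\qquad\bullet$$

### D Proof of Theorem 3.2

The first lemma is a finite version of the Pontryagin–Krein theory of Toeplitz forms with few negative squares. The fixed point argument is Krein's (1950).

**Lemma D.1.** *Let $T,E\in\mathcal T_d$, and suppose that at most $k\le d$ of the $\lambda_j(T,E)$ exceed $2$. There is a subspace $V\subset\mathcal W_k$ of dimension at most $k$ such that $a^TTa\le3a^TEa$ for all $a\perp V$.*

*Proof.* Choose $c\in[2,3]$ such that $\Gamma=cE-T$ is nonsingular. It has $k'\le k$ negative eigenvalues. The cases $k'=0$ and $k'=d$ are trivial, so we exclude them.

Since $\Gamma$ is Toeplitz, the shift $e_j\mapsto e_{j+1}$, $j<d$, preserves the form $\Gamma$. By Witt's extension theorem, it extends to a $\Gamma$-isometry $U$ of $\mathbb R^d$.

Take coordinates in which the form is $|x|^2-|y|^2$. The $(d-k')$-dimensional subspaces on which it is nonnegative are the graphs of contractions. These are parametrized by a compact convex set, on which $U$ acts continuously. By Brouwer's theorem, one such subspace $\mathcal F$ is $U$-invariant.

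Identify $a\in\mathbb R^d$ with the polynomial $\sum a_jz^{j-1}$. Then $U$ is multiplication by $z$ modulo a monic polynomial of degree $d$. So $\mathcal F$ is an ideal, and it consists of the multiples, of degree below $d$, of a monic polynomial $q$ of degree $k'$. Thus $V=\mathcal F^\perp$ is the solution space of the recurrence with characteristic polynomial $q$. It lies in $\mathcal W_{k'}\subset\mathcal W_k$. $\bullet$

**Lemma D.2.** *In the setting of (1), let $E\in\{A,B\}$, and let $T\in\mathcal T_d$ satisfy $9\rho^2(T,E)\le k\le d$. Let $t\ge k\log(ed/k)$ be an integer, and let $y\sim N(v,T)$. With probability at least $1-4e^{-t}$,*
$$-\frac{r^2}4-C_0t\ \le\ Q(y)-\operatorname{tr}(LEL^T)\ \le\ \frac{r^2}4+C_0t+6\,v^TT^{-1}v .$$

*Proof.* Put $L_0=LE^{1/2}$ and $T'=E^{-1/2}TE^{-1/2}$. Since $E\preceq A+B$, we have $\|L_0\|\le1$ and $\|L_0^TL_0\|_F\le r$.

Suppose that $\zeta\sim N(0,T_0)$, where
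$$T_0\preceq3I,\qquad\|T_0-I\|_F^2\le3k. \tag{7}$$
By (5), each one-sided deviation of $|L_0\zeta|^2$ from $\operatorname{tr}(LEL^T)$ is at most
$$r\sqrt{3k}+6r\sqrt t+6t\le r^2/4+Ct, \tag{8}$$
except with probability $e^{-t}$.

*Lower bound.* Obtain $T_0$ from $T'$ by lowering to $1$ all eigenvalues above $1$. Then $\|T_0-I\|_F^2\le4\rho^2(T,E)$, so (7) holds. We can write $y=E^{1/2}\zeta+v'$, with $v'$ independent of $\zeta=T_0^{1/2}g$. Condition on $v'$. For $w\in\mathcal W_k$ and $u=L(v'-w)\neq 0$,
$$|L(y-w)|^2=|L_0\zeta+u|^2\ge|L_0\zeta|^2-\frac{\langle g,T_0^{1/2}L_0^Tu\rangle^2}{|u|^2}\ge|L_0\zeta|^2-S^2 .$$
Here $S$ is the supremum of Lemma B.2 for the set $T_0^{1/2}L_0^TL(\mathbb Rv'+\mathcal W_k)$. The final bound also holds if $u=0$. The set is $t$-small by Lemma B.3, so $S^2\le2eKt$ except with probability $e^{-t}$. Now use (8).

*Upper bound.* Each $\lambda_j(T,E)>2$ contributes more than $1/9$ to $\rho^2(T,E)$, so Lemma D.1 applies. Let $\Pi$ be the orthogonal projection onto $(E^{-1/2}V)^\perp$, and put $T_0=\Pi T'\Pi$. Then $T_0\preceq3I$. By Cauchy interlacing,
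$$\|T_0-I\|_F^2\le\dim V+16\rho^2(T,E)\le3k.$$

The vector $w=y-E^{1/2}\Pi E^{-1/2}y$ lies in $V$. Hence $Q(y)\le|L_0(\zeta+v_0)|^2$, where $\zeta\sim N(0,T_0)$ and $v_0=\Pi E^{-1/2}v$. Moreover, $|v_0|^2\le\|T_0\|\,v^TT^{-1}v\le3v^TT^{-1}v$.

The cross term $2\langle L_0\zeta,L_0v_0\rangle$ is centered normal, with variance at most $12|v_0|^2$. So it is at most $6t+|v_0|^2$, except with probability $e^{-t}$. Use (8) again. $\bullet$

*Proof of Theorem 3.2.* If $k>d$, then $m$ is bounded by an absolute constant, and the claim follows from $\rho^2\le d$ by taking $C_2$ large. Otherwise $d/m\le k\le Cd/m$, and so $t\ge k\log(ed/k)$.

Fix $i$, with $X_i\sim N(\mu,T)$. Fix a candidate $S_0$ drawn from the population of $Z_i$. Its contrasts are i.i.d. $N(0,T)$. By Proposition 3.1 and (5), except with probability $2e^{-d}$,
$$9\rho^2(\hat T_{S_0},T)\le k,\qquad(\mu-\bar X_{S_0})^TT^{-1}(\mu-\bar X_{S_0})\le\frac{5d}{m-1}\le t .$$

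Condition on all curves except the $i$-th, and consider a match involving $S_0$. In it, $r^2/4>(C_0+6)t$. Apply Lemma D.2 with $E=\hat T_{S_0}$.

- If $S_0$ has the role of $S$, the upper bound gives $Q\le\operatorname{tr}(LAL^T)+r^2/2$.
- If $S_0$ has the role of $S'$, the lower bound, which holds for any mean $v$, gives $Q>\operatorname{tr}(LAL^T)+r^2/2$.

So $S_0$ wins all its matches, except with probability $4N^{m-1}e^{-t}$. In that event an undefeated candidate exists, and no undefeated candidate has met $S_0$. Thus $\rho^2(\tilde T_i^d,\hat T_{S_0})\le8(C_0+6)t$. By Lemma B.1,
$$\rho^2(\tilde T_i^d,T)\le Ct\le C_2\,d\log m/m.$$
A union bound over $i$ completes the proof. $\bullet$

### E Proofs of Theorem 3.3 and Corollary 3.4

The error probabilities in Theorem 3.2 are summable in $d$. So, almost surely, its conclusion holds for all large $d$.

If $i$ and $j$ come from the same population, Lemma B.1 gives $\rho^2(\tilde T_i^d,\tilde T_j^d)\le8\delta_m^2d$, and they are linked.

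Conversely, suppose that they are linked. Then eventually $\rho(\tilde T_i^d,\tilde T_j^d)\le3\delta_m\sqrt d$. Two applications of Lemma B.1 give
$$\rho(\operatorname{Cov}X_i,\operatorname{Cov}X_j)\le(8+\sqrt2)\,\delta_m\sqrt d.$$
Their populations thus have separation at most $100\delta_m^2$, so they coincide.

For the corollary, condition on the labels. Almost surely, the hypotheses of Theorem 3.3 hold with $m=\lfloor\sqrt N\rfloor$ for all large $N$. A countable union of null events is null. $\bullet$

### F Proof of Theorem 4.1

Put $n=2N$. In this proof, the constants $c,C$ may depend on $N$. The idea is that $n$ unknown, nearly equal frequencies can hide one further direction from $N$ curves.

#### F.1 A smoothing estimate

Let $\beta\in\mathbb R^n$ have a smooth density with compact support in the open set where $x^n-\sum_{j<n}\beta_jx^j$ has $n$ distinct roots $\omega_1,\dots,\omega_n\in(0,1)$. Let $\xi_l^{(i)}$, for $i\le N$ and $l\le n$, have independent $N(0,1)$ real and imaginary parts, independent of $\beta$. Consider the array
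$$\mathsf J=\Big(\sum_l\xi_l^{(i)}\omega_l^j\Big)_{i\le N,\ 0\le j\le n}.$$
We claim that, for some $\alpha=\alpha(N)>0$ and every non-random $v$,
$$\mathrm{TV}(\mathsf J,\mathsf J+v)\le C|v|^\alpha. \tag{9}$$

Separate real and imaginary parts. The array becomes $(\mathsf A,y)$, where $y=\mathsf A\beta$ and $\mathsf A$ is a standard Gaussian $n\times n$ matrix times the Vandermonde matrix of the roots. The joint density $f$ of $(\mathsf A,\beta)$ and its gradient are bounded. The array has density
$$p(\mathsf A,y)=f(\mathsf A,\mathsf A^{-1}y)/|\det\mathsf A|.$$

For small $\eta$, let $\mathcal G_\eta=\{|\det\mathsf A|\ge\eta,\ \|\mathsf A\|_F+|y|\le1/\eta\}$. Its complement has probability at most $C\eta^{1/2}$, because the absolute value of a Gaussian determinant is a product of independent $\chi$ variables. The volume of $\mathcal G_\eta$, and $|\nabla p|$ on $\mathcal G_{\eta/2}$, are at most $\eta^{-C}$. If $|v|\le\eta^C$, the $|v|$-neighbourhood of $\mathcal G_\eta$ lies in $\mathcal G_{\eta/2}$. Therefore
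$$\int\big(p(x)-p(x+v)\big)_+dx\le C\eta^{1/2}+\eta^{-2C}|v|.$$
Taking for $\eta$ a small power of $|v|$ proves (9).

#### F.2 One block

Let $M$ be a large even integer, and put
$$d=M(n+1)-1,\quad\tau=d^{-2/\alpha},\quad\varepsilon=\tau d^{-4},\quad\kappa=d^2\varepsilon^{n+1},\quad\sigma^2=d^{-6}\tau^2\varepsilon^{2n}.$$
Then $\sigma^2=d^{-D}$, where $D$ depends only on $N$. Fix an integer $\nu\ge D+3$, and let $Y$ be a centered stationary GP with spectral density $(1+\omega^2)^{-\nu}$.

For $1\le b\le M/2$, put $\Omega_b=\pi(2b-1)d/M$, and draw roots $\omega_{b,l}$ as above, independently over $b$. Given these roots, a block of population $h\in\{1,2\}$ is $d^{-2}$ times the stationary process
$$\kappa Y(td)+\operatorname{Re}\sum_be^{i\Omega_bt}\Big[\sum_{l=1}^n\xi_{b,l}e^{i\varepsilon\omega_{b,l}t}+(h-1)\,\tau\sum_{l=-N}^N\xi'_{b,l}e^{i\varepsilon lt}\Big]. \tag{10}$$
The $\xi$'s and $\xi'$'s are independent complex Gaussians as before. They and $Y$ are drawn afresh for each curve. The supremum norm of a block on $[0,1]$ has second moment at most $Cd^{-2}$.

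*The labels are hidden.* Replace each bracket in (10) by its Taylor polynomial of degree $n$ at $t=0$. On $[-1,2]$, the remainder and its first $\nu$ derivatives are at most $C\varepsilon^{n+1}$ times the sum of the moduli of the Gaussian coefficients involved.

Multiply the remainder by $e^{i\Omega_bt}$ and by a fixed smooth cutoff, equal to $1$ on $[0,1]$ and supported in $[-1,2]$. The squared Cameron–Martin norm of a function $u$, for the process $t\mapsto\kappa Y(td)$, is at most
$$C\kappa^{-2}d\sum_{j\le\nu}d^{-2j}\|u^{(j)}\|_{L^2(\mathbb R)}^2.$$
As $\Omega_b\le\pi d$, each remainder has expected Cameron–Martin norm at most $C\sqrt d\,\varepsilon^{n+1}/\kappa=Cd^{-3/2}$.

A shift moves a Gaussian measure in TV by at most its Cameron–Martin norm. So the replacement changes the joint law of the $N$ blocks by at most $Cd^{-1/2}$.

After the replacement, the $b$-th summands of the $N$ blocks are a fixed function of an array $\mathsf J$, plus an independent Gaussian perturbation of size $\tau$. The perturbation vanishes if all labels are $1$. By (9), removing all the perturbations costs at most $Cd\tau^\alpha=C/d$. Hence, averaged over the roots,
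$$\text{the laws of the }N\text{ blocks under any two labelings are within TV distance }Cd^{-1/2}. \tag{11}$$

*The covariances are separated.* For $a\in\mathbb R^d$, write $a^TX=\sum_{j=0}^dp_jZ(j/d)$ and $p(z)=\sum p_jz^j$. Then $|a|/d\le|p|\le2|a|$. The points $e^{\pm i\Omega_b/d}$ are the roots of $\zeta^M=-1$. So the terms $\xi'$ in a block of population 2 contribute to $\operatorname{Var}(a^TX)$ the amount
$$\frac{\tau^2}{2d^4}\sum_{|l|\le N}\ \sum_{\zeta^M=-1}|p(\zeta e^{i\varepsilon l/d})|^2=\frac{M\tau^2}{2d^4}\sum_{u<M}\ \sum_{|l|\le N}|p^{(u)}(-e^{i\varepsilon lM/d})|^2 .$$
Here we wrote $p(z)=\sum_{u<M}z^up^{(u)}(z^M)$, with polynomials $p^{(u)}$ of degree at most $n$, and used Parseval's identity. The $n+1$ nodes on the right are at least $c\varepsilon$ apart. By Lagrange interpolation, this contribution is at least
$$c\,d^{-4}\tau^2\varepsilon^{2n}|p|^2\ge c\sigma^2|a|^2. \tag{12}$$

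In a block of population 1, the terms $\xi$ have rank at most $Mn$. The term $Y$ contributes at most $Cd^{-3}\kappa^2|a|^2=C\sigma^2|a|^2/d$.

#### F.3 Summing the blocks

Let $\mathbb P_h$ be the law of a sum of independent blocks of population $h$, with sizes $d_1<d_2<\cdots$ and independently drawn roots. If the sizes grow fast enough, the series converges uniformly almost surely, and the bounds (11) add up to at most $\delta$. The first block has a positive spectral density, so A.2 holds.

It remains to bound the separation. Consider the grid $d=d_q$, with its parameters $M$ and $\sigma$.

The blocks of population 1 before the $q$-th have a mean-square derivative of order $\nu-1$. Its variance is bounded in terms of $d_1,\dots,d_{q-1}$, whatever the roots. Approximate their sum by Taylor polynomials of degree $\nu-2$ on $\lceil\sqrt d\,\rceil$ equal intervals. At each point, the mean-square error is $O(d^{1-\nu})$.

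Impose on $a$ the at most $\nu\lceil\sqrt d\,\rceil$ linear conditions that annihilate all such piecewise polynomials. The earlier blocks then contribute $O(d^{2-\nu})|a|^2=O(\sigma^2/d)|a|^2$ to the variance. This is at most $\sigma^2|a|^2/q$ if $d_q$ is large enough.

The later blocks contribute at most $Cd\sum_{q'>q}d_{q'}^{-2}|a|^2$. This too is at most $\sigma^2|a|^2/q$ if the later sizes are large enough. All these requirements can be met by choosing the sizes inductively.

Impose also the at most $Mn$ conditions that annihilate the terms $\xi$ of the $q$-th block. We obtain a subspace of dimension at least
$$d-Mn-\nu\lceil\sqrt d\,\rceil=\frac d{n+1}-o(d).$$
On it, by (12), $a^TT_d(\mathbb P_1)a\le(C/q)\,a^TT_d(\mathbb P_2)a$. By the min–max principle, at least this many generalized eigenvalues are at most $C/q$. Letting $q\to\infty$ gives $s(\mathbb P_1,\mathbb P_2)\ge1/(n+1)=1/(2N+1)$. $\bullet$

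### G Proof of Proposition 4.2

Let $w_1,\dots,w_N$ be independent Brownian motions, each started from an independent $N(0,1)$ variable. Their Cameron–Martin space is the Sobolev space $H^1[0,1]$. The vector of curves can be written as
$$D(Y+\Xi w),\qquad D=\operatorname{diag}(\sqrt{a_i}).$$
Here $Y$ has independent centered components with covariance $\Sigma_0$, and $\Xi$ is a standard Gaussian $N\times N$ matrix.

Condition on $\Xi$, which is almost surely invertible, and on $Y$. The process $D\Xi w$ has Cameron–Martin space $H^1[0,1]^N$, which contains $DY$. So the law of the curves, averaged over $w$, is equivalent to that of $D\Xi w$. The laws of $D\Xi$ and $\Xi$ are equivalent, so this is in turn equivalent to the law of $\Xi w$, which does not depend on $a$.

Thus a procedure that is perfect for one vector $a$ and all $w$ returns that same partition almost surely under the averaged law of every other vector. It cannot be perfect for a vector with a different partition. $\bullet$
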